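\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Data-dependent Bounds for\\ Budgeted Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing a monotone submodular function under a knapsack constraint is NP-hard, so a computed solution is usually certified against an upper bound on the optimum. Zhang, Tang and Tang recently obtained such bounds from a removing strategy and a slicing strategy. They proved that these bounds dominate the optimum and are at least as tight as the fractional knapsack bound. The difficult step of their proof is an exchange argument on an extremal ``valid partition''. In this paper, we replace that argument by one telescoping sum. We regard the slicing bound as a function of the budget and observe that its inverse is a potential which no element can raise by more than the cost spent on it. We then derive the full result, including the linear programs, the running time and the bounds with multiple base sets.
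\end{abstract}

\section{Introduction}

Sensor placement~\cite{leskovec}, document summarization~\cite{lin} and many other selection tasks ask for the most valuable set of elements within a budget, where value has diminishing returns. Their common form is Monotone Submodular Maximization with a Knapsack constraint (MSMK).

Worst-case guarantees for this problem are well understood. For unit costs, Nemhauser et al.~\cite{nwf} proved that the greedy algorithm has approximation factor $1-1/e$. For general costs, Wolsey~\cite{wolsey} obtained a constant factor with a modified greedy algorithm, and Sviridenko~\cite{sviridenko} reached $1-1/e$ by partial enumeration.

To certify a better ratio on a given instance, one needs a \emph{data-dependent bound} on the optimal value $f(OPT)$. The standard one, $f(S)+\Lambda^0(S)$, solves a fractional knapsack problem on the marginal gains with respect to a set $S$~\cite{leskovec,tang}. For unit costs, Balkanski et al.~\cite{bqs} sharpened it using the values of prefixes of the sorted ground set. Chakrabarty and Cote~\cite[Appendix C]{cc} gave another proof of that cardinality bound, valid also for subadditive functions. Zhang et al.~\cite{ztt} treated general costs. They defined a removing bound $\Lambda^1$, a slicing bound $\Lambda^2$ and a combined bound $\Lambda^3$, and their main result is that each of them yields an upper bound on $f(OPT)$ at least as tight as the standard one.

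The core of this result is that $\Lambda^2(S)$ is the largest value with a valid partition. The only proof we know of in the literature is~\cite[Appendix C]{ztt}. It takes a partition of maximum value, then of minimum cost, then lexicographically last. It locates the first difference from the greedy partition and, in each of two cases, builds and checks a modified partition that contradicts this choice.

In this paper, we give a direct proof. Our contributions are as follows:
\begin{itemize}
\item We prove the core statement (Lemma~\ref{lem:max}) by summing the increments of one potential function. The sum applies to an arbitrary partition. It needs no extremal choice, no exchange step and no external theorem.
\item We deduce, for every set $S$ and $k\in\{1,2\}$, the chain
\[
f(OPT)-f(S)\le\Lambda^3(S)\le\Lambda^k(S)\le\Lambda^0(S)
\]
(Theorem~\ref{thm:main}). We also give short proofs of the accompanying results on linear programs, running time and multiple base sets.
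\end{itemize}

The bounds and their stated properties are due to~\cite{ztt}, and our routine steps streamline theirs. What is new is the potential argument. Its closest precedent is the additive bound of Balkanski et al.\ for unit-cost coverage functions~\cite[Section 2.2]{bqs}, which prices each point at the reciprocal of the size of the largest set covering it. A general submodular function has no points to price, so we price the levels of the function value. The core statement can also be reached through a Lagrange multiplier and Edmonds' greedy theorem for polymatroids~\cite{edmonds}, but we need neither.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:des} defines the bounds and proves the results, and Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}

Let $V=\{1,\dots,n\}$ and $f\colon 2^V\to\mathbb{R}_{\ge0}$. Write $f_A(T)=f(A\cup T)-f(A)$ and $f_A(i)=f_A(\{i\})$. We assume that $f$ is \emph{monotone} and \emph{submodular}, that is,
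\[
0\le f_B(i)\le f_A(i)\qquad\text{for all } A\subseteq B\subseteq V \text{ and } i\in V.
\]
Element $i$ has a cost $c(i)$, which is positive so that densities are defined, and $c(T)=\sum_{i\in T}c(i)$. Given a budget $b\ge0$, let $OPT$ maximize $f$ among the sets of cost at most $b$. We do not require $c(i)\le b$, so our lemmas can be applied with any budget.

Fix a \emph{base set} $S\subseteq V$. The \emph{marginal density} of $i$ is $d_S(i)=f_S(i)/c(i)$, which is zero for $i\in S$. Its \emph{cutoff density} is $w_i/c(i)$, where $w_i=f_{V\setminus\{i\}}(i)$. Number the elements so that $S=\{1,\dots,p\}$ and
\[
\frac{w_1}{c(1)}\le\dots\le\frac{w_p}{c(p)},\qquad d_S(p+1)\ge\dots\ge d_S(n).
\]
For $0\le i\le n$, put $V_i=\{1,\dots,i\}$ and $F_i=f_S(V_i)$. Thus $0=F_0=\dots=F_p\le\dots\le F_n$.

If the elements of $S\setminus OPT$ are added to $OPT$ one at a time, element $i$ gains at least $w_i$, and the final value is $f(S)+f_S(OPT\setminus S)$. This gives the standard inequality
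\begin{equation}
\label{eq:base}
f(OPT)-f(S)\le f_S(OPT\setminus S)-\sum_{i\in S\setminus OPT}w_i .
\end{equation}

The only result we quote is the fractional knapsack rule~\cite{dantzig}. It says that, over variables $x_i\in[0,1]$ with a prescribed total cost $\sum_i c(i)x_i$, a sum $\sum_i a_ix_i$ is maximized by filling the variables in non-increasing order of $a_i/c(i)$, and minimized by filling them in the reverse order. It is not used in Section~\ref{sec:slice}.

\section{Construction and analysis of upper bounds}
\label{sec:des}

\subsection{Removing strategy}

We recall two continuous piecewise linear functions from~\cite{ztt}, both vanishing at $0$. The gain function $G_+$ has slope $d_S(i)$ on consecutive intervals of length $c(i)$ for $i=p+1,\dots,n$, and is constant afterwards. The loss function $G_-$, defined on $[0,c(S)]$, has slope $w_i/c(i)$ on consecutive intervals of length $c(i)$ for $i=1,\dots,p$. Both are non-decreasing. By the fractional knapsack rule, with $\mathbf{x}$ ranging over $[0,1]^n$,
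\begin{align}
G_+(y)&=\max\Big\{\sum_{i\notin S}f_S(i)x_i \;:\; \sum_{i\notin S}c(i)x_i\le y\Big\},\label{eq:plus}\\
G_-(y)&=\min\Big\{\sum_{i\in S}w_i(1-x_i) \;:\; \sum_{i\in S}c(i)(1-x_i)=y\Big\}.\label{eq:minus}
\end{align}
The standard bound and the removing bound are
\[
\Lambda^0(S)=G_+(b),\qquad
\Lambda^1(S)=\max_{y\in J}\big\{G_+(b-c(S)+y)-G_-(y)\big\},
\]
where $J=\{y\in[0,c(S)] : b-c(S)+y\ge0\}$. Here $y$ is the cost removed from $S$. If $c(S)\le b$, then $J=[0,c(S)]$ as in~\cite{ztt}. Otherwise, $J$ omits only the values that would leave a negative budget.

These two bounds need no separate analysis, since their validity will follow from that of $\Lambda^3$.

\subsection{Slicing strategy}
\label{sec:slice}

Slicing keeps the slopes of $G_+$ and shortens its intervals. Let $\ell_i=(F_i-F_{i-1})/d_S(i)$, with $\ell_i=0$ when $d_S(i)=0$, and let $L_i=\ell_1+\dots+\ell_i$. Since $0\le F_i-F_{i-1}\le f_S(i)$, every $i\in V$ satisfies
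\begin{equation}
\label{eq:ell}
F_i-F_{i-1}=d_S(i)\,\ell_i\qquad\text{and}\qquad 0\le\ell_i\le c(i).
\end{equation}
Define $\Phi$ by
\[
\Phi(y)=F_{t-1}+(y-L_{t-1})\,d_S(t)\quad\text{for } L_{t-1}\le y\le L_t,\qquad
\Phi(y)=F_n\quad\text{for } y\ge L_n .
\]
Its graph is the polygonal line through the points $(L_i,F_i)$, continued horizontally. The slicing bound~\cite[Equation (8)]{ztt} is
\[
\Lambda^2(S)=\Phi(b).
\]

Each segment with $\ell_j>0$ has positive slope, so $\Phi$ is an increasing bijection from $[0,L_n]$ to $[0,F_n]$. Our \emph{potential} is its inverse $C\colon[0,F_n]\to[0,L_n]$. Every slope of $C$ on $[0,F_i]$ equals $1/d_S(j)$ for some $j$ with $p<j\le i$, and $d_S(j)\ge d_S(i)$ for these $j$. Hence, if $d_S(i)>0$,
\begin{equation}
\label{eq:key}
C(u')-C(u)\le\frac{u'-u}{d_S(i)}\qquad\text{for } 0\le u\le u'\le F_i .
\end{equation}

This already explains the bound. Insert the elements of a set $T$ in increasing order of index. Inserting $i$ raises the value of $f_S$ by at most $d_S(i)c(i)$ and leaves it at most $F_i$, so the potential rises by at most $c(i)$. Therefore $C(f_S(T))\le c(T)$, which gives $f_S(T)\le\Phi(c(T))$. We now write this argument out for the more general objects of~\cite{ztt}.

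\begin{definition}[\cite{ztt}]
\label{def:valid}
Numbers $v_1,\dots,v_n\ge0$ are a \emph{valid partition} of $v$, for base set $S$ and budget $b$, if there are costs $s_i\in[0,c(i)]$ such that
\begin{itemize}
\item[(i)] $v_1+\dots+v_n=v$;
\item[(ii)] $s_1+\dots+s_n\le b$;
\item[(iii)] $v_i\le d_S(i)\,s_i$ for all $i\in V$;
\item[(iv)] $v_1+\dots+v_i\le F_i$ for all $i\in V$.
\end{itemize}
\end{definition}

As in~\cite{bqs,ztt}, the successive gains of a feasible set form such a partition.

\begin{lemma}
\label{lem:set}
If $T\subseteq V$ and $c(T)\le b$, then $f_S(T)$ has a valid partition.
\end{lemma}
\begin{proof}
Let $v_i=f_S(T\cap V_i)-f_S(T\cap V_{i-1})\ge0$. Let $s_i=c(i)$ for $i\in T$, and $s_i=0$ otherwise. Conditions (i) and (ii) are immediate. Condition (iii) holds because $v_i\le f_S(i)$ for $i\in T$ and $v_i=0$ otherwise. Condition (iv) reads $f_S(T\cap V_i)\le f_S(V_i)$, which holds by monotonicity.
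\end{proof}

\begin{lemma}
\label{lem:max}
The largest value that has a valid partition is $\Lambda^2(S)=\Phi(b)$.
\end{lemma}
\begin{proof}
Take any valid partition of $v$ and put $u_i=v_1+\dots+v_i$, with $u_0=0$. By (iv), $u_{i-1}\le u_i\le F_i$. By (iii), $d_S(i)>0$ whenever $v_i>0$. So \eqref{eq:key}, (iii) and (ii) give, in turn,
\[
C(v)=\sum_{i:\,v_i>0}\big(C(u_i)-C(u_{i-1})\big)
\le\sum_{i:\,v_i>0}\frac{v_i}{d_S(i)}
\le\sum_{i=1}^n s_i\le b .
\]
Hence $v=\Phi(C(v))\le\Phi(b)$.

To attain $\Phi(b)$, let $s_i$ be the length of $[L_{i-1},L_i]\cap[0,b]$ and let $v_i=d_S(i)s_i$. The $v_i$ sum to $\Phi(b)$, and (ii) and (iii) hold by construction. Since $s_i\le\ell_i$, \eqref{eq:ell} gives $s_i\le c(i)$ and $v_i\le F_i-F_{i-1}$. The latter implies (iv).
\end{proof}

Applied with budget $y$, the two lemmas show that
\begin{equation}
\label{eq:slice}
f_S(T)\le\Phi(y)\qquad\text{whenever } c(T)\le y .
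\end{equation}

\subsection{Combining the two strategies}

The combined bound is the removing bound with $\Phi$ in place of $G_+$:
\[
\Lambda^3(S)=\max_{y\in J}\big\{\Phi(b-c(S)+y)-G_-(y)\big\}.
\]
We can now prove the main result of~\cite{ztt}.

\begin{theorem}
\label{thm:main}
For every base set $S\subseteq V$ and $k\in\{1,2\}$,
\[
f(OPT)-f(S)\le\Lambda^3(S)\le\Lambda^k(S)\le\Lambda^0(S).
\]
\end{theorem}
\begin{proof}
Let $y=c(S\setminus OPT)$. Then $0\le c(OPT\setminus S)=c(OPT)-c(S)+y\le b-c(S)+y$, so $y\in J$. Bound the first term on the right of \eqref{eq:base} by \eqref{eq:slice}, and the second by \eqref{eq:minus} at the indicator vector of $OPT$. This gives
\[
f(OPT)-f(S)\le\Phi(b-c(S)+y)-G_-(y)\le\Lambda^3(S).
\]

Next, $\Phi\le G_+$. Indeed, for any budget, the costs that attain $\Phi$ in Lemma~\ref{lem:max} give a feasible point $x_i=s_i/c(i)$ of \eqref{eq:plus} with the same value. Hence $\Lambda^3(S)\le\Lambda^1(S)$ and $\Lambda^2(S)\le\Lambda^0(S)$. Finally, $\Phi$ and $G_+$ are non-decreasing and $G_-\ge0$, so $\Lambda^3(S)\le\Lambda^2(S)$ and $\Lambda^1(S)\le\Lambda^0(S)$.
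\end{proof}

\subsubsection{The bounds as linear programs}

Let $R_S(\mathbf{x})=\sum_{i\in S}w_i(1-x_i)$, and set $\delta_0=\delta_2=0$ and $\delta_1=\delta_3=1$. The four linear programs of~\cite{ztt} can be written together as the following program $P^k(S)$, for $k\in\{0,1,2,3\}$:
\begin{align*}
\max\quad&\sum_{i\notin S}f_S(i)x_i-\delta_kR_S(\mathbf{x})\\
\text{subject to}\quad&\mathbf{x}\in[0,1]^n,\qquad\sum_{i\in V}c(i)x_i\le b,\\
&\sum_{j\le i}f_S(j)x_j\le F_i\quad\text{for all } i\in V\qquad(\text{only if } k\ge2).
\end{align*}

\begin{lemma}
\label{lem:lp}
For each $k$, the optimum of $P^k(S)$ is $\Lambda^k(S)$. It can be computed with $O(n)$ evaluations of $f$ and $O(n\log n)$ further operations.
\end{lemma}

The proof is a change of variables and is given in Appendix~\ref{app:lp}.

\subsection{Bounds with multiple base sets}

Let $\mathcal{S}$ be a non-empty family of base sets. The \emph{enumerated} bound is $\Lambda^{k+}=\min_{S\in\mathcal{S}}\{f(S)+\Lambda^k(S)\}$. For the \emph{unified} bound, attach an ordering of $V$ to each $S\in\mathcal{S}$; in~\cite{ztt}, all base sets share one ordering. Then $\Lambda^{k*}$ is the maximum of $z$ subject to $\mathbf{x}\in[0,1]^n$, $\sum_ic(i)x_i\le b$ and, for every $S\in\mathcal{S}$,
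\begin{align*}
&z\le f(S)+\sum_{i\in V}v_i^S-\delta_kR_S(\mathbf{x}),\\
&0\le v_i^S\le f_S(i)x_i\quad\text{for all } i\in V,\\
&\sum_{i\in A}v_i^S\le f_S(A)\quad\text{for all prefixes $A$ of the ordering attached to $S$}\qquad(\text{only if } k\ge2).
\end{align*}
For $k\le1$, one may set $v_i^S=f_S(i)x_i$, which gives the form used in~\cite{ztt}.

\begin{theorem}
For every $k$ and every choice of orderings, $f(OPT)\le\Lambda^{k+}$ and $f(OPT)\le\Lambda^{k*}$. Moreover, $\Lambda^{k*}\le\Lambda^{k+}$ if $k\le1$, or if each base set carries its own sorted ordering from Section~\ref{sec:pre}.
\end{theorem}
\begin{proof}
The first inequality follows from Theorem~\ref{thm:main}. For the second, let $\mathbf{x}$ be the indicator vector of $OPT$. Take the $v_i^S$ from the proof of Lemma~\ref{lem:set} with $T=OPT\setminus S$; that proof works for every ordering. By \eqref{eq:base} and $R_S(\mathbf{x})\ge0$, the value $z=f(OPT)$ is feasible.

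For the last claim, take any feasible solution and any $S\in\mathcal{S}$. Lower each $x_i$ with $i\notin S$ until $f_S(i)x_i=v_i^S$. This leaves $R_S(\mathbf{x})$ unchanged and gives a feasible point of $P^k(S)$ with value at least $z-f(S)$. By Lemma~\ref{lem:lp}, $z\le f(S)+\Lambda^k(S)$.
\end{proof}

The last claim fails for arbitrary orderings when $k\ge2$. Take four elements of unit cost, $b=2$, $\mathcal{S}=\{\emptyset\}$ and $f(A)=|A\cap\{1,2\}|+2\min\{1,|A\cap\{3,4\}|\}$. The sorted ordering $3,4,1,2$ gives $\Lambda^{2+}=\Lambda^{3+}=3$. With the ordering $1,2,3,4$, the unified program admits $\mathbf{x}=(0,0,1,1)$, $v^{\emptyset}=(0,0,2,2)$ and $z=4$.

\section{Conclusion}
\label{sec:con}

We have given a short proof that the removing and slicing bounds of Zhang et al.\ are valid and at least as tight as the fractional knapsack bound. Once the slicing curve is inverted, the density order becomes the slope inequality \eqref{eq:key}, and summing this inequality replaces the exchange argument. The bounds themselves are unchanged, so the experiments in~\cite{ztt} apply to them as reported.

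\appendix

\section{Proof of Lemma~\ref{lem:lp}}
\label{app:lp}

For $k=0$, the optimum is given by \eqref{eq:plus}.

For $k=2$, each feasible $\mathbf{x}$ gives a valid partition of its objective value, namely $v_i=f_S(i)x_i$ with $s_i=c(i)x_i$. The partition that attains $\Phi(b)$ in Lemma~\ref{lem:max} arises in this way from the feasible point $x_i=s_i/c(i)$, which vanishes on $S$. So the optimum is $\Phi(b)$.

For $k\in\{1,3\}$, fix the removed cost $y=\sum_{i\in S}c(i)(1-x_i)\in[0,c(S)]$. The budget constraint becomes $\sum_{i\notin S}c(i)x_i\le b-c(S)+y$, which can be met exactly when $y\in J$. The prefix constraints do not involve the variables in $S$, so the variables inside and outside $S$ are optimized independently. By \eqref{eq:minus}, the least value of $R_S(\mathbf{x})$ is $G_-(y)$. By the two cases above, the greatest gain is $G_+(b-c(S)+y)$ for $k=1$ and $\Phi(b-c(S)+y)$ for $k=3$. Maximizing over $y\in J$ gives $\Lambda^k(S)$.

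For the running time, sorting and $O(n)$ evaluations of $f$ give all breakpoints of $G_+$, $G_-$ and $\Phi$. Each of these functions can then be evaluated by binary search. The functions maximized in $\Lambda^1(S)$ and $\Lambda^3(S)$ are piecewise linear, so it suffices to evaluate them at the endpoints of $J$ and at their $O(n)$ breakpoints in $J$. \qed

\end{document}
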